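# Sharp Guarantees for Matching Classes to Clusters in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical methods for domain adaptation cluster the unlabeled target data and match the clusters to the source classes. Their generalization bounds contain the unobservable error of an ideal joint hypothesis, and do not say whether the matching is right. We determine when the right matching can be found. Suppose that $k$ classes have disjoint contractible supports, which an unknown continuous map carries to the target, with arbitrary changes of proportions and densities. We prove that the target labels are identifiable under all strictly $k$-cyclically monotone shifts. Conversely, an identifiable family that contains the gradient maps of optimal transport consists only of $k$-cyclically monotone maps. For rotations, the critical angle is exactly $\pi/k$. The role of topology is intrinsic: for classes that are copies of a closed manifold, a finite order of monotonicity suffices if and only if its Euler characteristic is nonzero. We then give a linear program that recovers the labels from finite, contaminated samples up to the threshold, with a bound free of the ideal joint error. Hierarchical optimal transport itself attains the threshold, with a dimension-free sample size, when the classes are translates of one another, but it can fail under arbitrarily small rotations otherwise.

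## 1. Introduction

A classifier is often trained on a labeled source domain and deployed on a different, unlabeled target domain. The classical theory bounds its target risk by three terms: the source risk, a divergence between the two marginals, and the combined error $\lambda$ of the ideal joint hypothesis, also called the ability term. The divergence has been refined many times, from the $\mathcal H\Delta\mathcal H$-divergence (Ben-David et al., 2010a) and the discrepancy (Mansour et al., 2009) to the Wasserstein distance (Redko et al., 2017). The ability term has survived these refinements for a simple reason. An alignment that sends each class onto a wrong cluster can make the first two terms vanish while every prediction is false. Some assumption on the shift is therefore unavoidable (Ben-David et al., 2010b), and the question is how weak it can be.

Adaptation by optimal transport typically assumes that the shift is itself an optimal map, that is, the gradient of a convex function. Courty et al. (2017) proved exact recovery for positive definite affine shifts, and Flamary et al. (2019) gave finite-sample bounds in that case. The assumption is fragile, since an arbitrarily small rotation violates it. Rakotomamonjy et al. (2022) and Kirchmeyer et al. (2022) work with class-conditional distributions instead, but their general condition is that the correct matching is the cheapest one. Lee et al. (2019) analyze cluster correspondences under rigid motions, with sample sizes governed by the intrinsic dimension. Recent identifiability results for unpaired alignment use an aligned anchor (Shrestha et al., 2026), or an isometry that preserves the distribution (Syrota et al., 2026).

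El Hamri et al. (2022a) proposed to match source classes with target clusters by hierarchical optimal transport. In a theoretical sequel (El Hamri et al., 2022b), they bounded the target risk through the Hierarchical Wasserstein distance, and suggested that aligning whole structures removes the conflict between the three terms. Their bounds still contain $\lambda$. They left open its analysis, as well as bounds that reflect the quality of the target clusters. Behind these questions lies a basic one: *which shifts does the organization into $k$ structures allow us to undo?*

**Contributions:** We answer this question. The main idea is that two competing explanations of the target differ by a map that permutes the classes. A fixed point theorem gives this map a short periodic orbit, so the shift only needs to be monotone along short cycles. Our results are the following.

(i) For $k$ contractible classes, cyclic monotonicity of order $k$ is sufficient and, up to strictness, necessary for any extension of the optimal transport assumption (Theorem 6). With two classes, every strictly monotone shift can be undone.

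(ii) For classes that are copies of a closed manifold, the Euler characteristic decides whether any finite order suffices (Theorem 8).

(iii) We prove a finite-sample bound without the ability term, attained by a linear program (Theorem 14). We also identify a setting where hierarchical optimal transport is optimal and escapes the curse of dimensionality (Theorem 16), and one where it fails (Proposition 17).

**Outline.** Section 2 gives the background and the model. Section 3 characterizes the shifts that can be undone. Section 4 proves the finite-sample bounds, and Section 5 concludes.

## 2. Preliminary Knowledge

Throughout, $k\ge2$, the norm $|\cdot|$ is Euclidean, and balls are closed.

### 2.1 Optimal Transport and Cyclic Monotonicity

A *chain* of length $j$ is a sequence $x_1,\dots,x_j\in\mathbb R^d$ with indices read modulo $j$.

**Definition 1 (Monotonicity of order $r$).** Let $r\ge2$. A map $T:\mathbb R^d\to\mathbb R^d$ is *$r$-cyclically monotone*, or *$r$-monotone*, if every chain of length at most $r$ satisfies
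$$\sum_i\langle Tx_i,\;x_i-x_{i+1}\rangle\ge0. \tag{1}$$
It is *strictly* $r$-monotone if the sum is positive for non-constant chains. It is *$\alpha$-strongly* $r$-monotone, for $\alpha>0$, if the sum is at least $\frac\alpha2\sum_i|x_i-x_{i+1}|^2$.

Reversing the chain gives the same inequalities with $x_{i-1}$ in place of $x_{i+1}$. Order $2$ is ordinary monotonicity, so strictly $r$-monotone maps are injective. Continuous maps that are monotone of every order are the gradients of convex functions (Rockafellar, 1966). By a *Brenier map* we mean the gradient of a smooth, strongly convex function with bounded Hessian.

### 2.2 Domain Adaptation

The source and target domains $\mathcal S$ and $\mathcal T$ are distributions on $\mathbb R^d\times\{1,\dots,k\}$. The learner receives $n$ i.i.d. labeled points from $\mathcal S$ and $m$ i.i.d. unlabeled points from $\mathcal T$. The target risk of a classifier $g$ is $\epsilon_{\mathcal T}(g)=\mathcal T\{(y,h):g(y)\ne h\}$.

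In the exact model, the source classes have disjoint, compact, connected supports $A_1,\dots,A_k$, with union $A$. Target class $h$ has support $T(A_h)$, where the *shift* $T:\mathbb R^d\to\mathbb R^d$ is continuous, injective and unknown. Nothing else relates the two domains, so class proportions and densities may change freely.

**Definition 2 (Identifiability).** A family $\mathcal F$ of shifts is *identifiable* on $A_1,\dots,A_k$ if, for all $T,T'\in\mathcal F$,
$$T(A)=T'(A)\quad\Longrightarrow\quad T(A_h)=T'(A_h)\ \text{ for every }h.$$

Under identifiability, the source and the target marginal determine the target labels. Otherwise, two target domains share a marginal and disagree on entire clusters. Whatever the sample sizes, every learner then has, in one of these domains, an expected risk of at least half the mass of those clusters.

### 2.3 Hierarchical Optimal Transport

Given class distributions $\rho_1,\dots,\rho_k$ and cluster distributions $\varrho_1,\dots,\varrho_k$, hierarchical optimal transport selects a permutation that attains
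$$\mathcal{HW}_p^p=\min_\sigma\frac1k\sum_h\mathcal W_p^p(\rho_h,\varrho_{\sigma(h)}), \tag{2}$$
where $\mathcal W_p$ is the $p$-Wasserstein distance.

### 2.4 Periodic Points

We call a compact set *tame* if it is a retract of one of its neighborhoods. Compact polyhedra, manifolds and convex sets are tame. A set has *reach* at least $\gamma$ if every point at distance less than $\gamma$ from it has a unique nearest point in it. That nearest point depends continuously on the point (Federer, 1959).

For a tame set $K$, let $b_+$ and $b_-$ be the sums of its even and of its odd rational Betti numbers. Its Euler characteristic is $\chi(K)=b_+-b_-$, and we put $b(K)=\max(b_+,b_-)$. A contractible set has $\chi=b=1$.

**Theorem 3 (Fuller, 1953).** *Let $K$ be tame with $\chi(K)\neq0$, and let $F$ be a homeomorphism of $K$. Then $F^p$ has a fixed point for some $1\le p\le b(K)$.*

We recall the argument. If none of these iterates has a fixed point, the Lefschetz theorem (Hatcher, 2002, Theorem 2C.3) shows that each has equal traces on even and odd homology. By Newton's identities, the two invertible maps induced by $F$ then have the same nonzero eigenvalues, with multiplicity. Hence $b_+=b_-$.

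## 3. Shifts that can be undone

We first show that a finite order leaves room for nonlinear perturbations that are not gradients. The statement about rotations is due to Asplund (1970).

**Lemma 4.** *Let $\phi$ be differentiable and $1$-strongly convex, and let $v$ be $\eta$-Lipschitz with $\eta<\sin(\pi/r)$. Then $\nabla\phi+v$ is $\alpha$-strongly $r$-monotone, with $\alpha=1-\eta/\sin(\pi/r)$. The rotation $O_\theta$ of a coordinate plane is strongly $r$-monotone when $|\theta|<\pi/r$.*

**Proof.** Take a chain of length $2\le j\le r$. Let $E=\sum_i|x_i-x_{i+1}|^2$, let $v_i=v(x_i)$, and let $\bar v$ be the average of the $v_i$. Then
$$
\begin{aligned}
\sum_i\langle\nabla\phi(x_i)+v_i,\,x_i-x_{i+1}\rangle
&\ge \frac E2+\sum_i\langle v_i-\bar v,\,x_i-x_{i+1}\rangle\\
&\ge \frac E2-\sqrt E\,\Big(\sum_i|v_i-\bar v|^2\Big)^{1/2}\\
&\ge \frac E2-\frac{\eta E}{2\sin(\pi/j)}.
\end{aligned}
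$$
The first line sums the strong convexity inequality along the chain. The second is the Cauchy–Schwarz inequality. The third uses the discrete Wirtinger inequality $4\sin^2(\pi/j)\sum_i|v_i-\bar v|^2\le\sum_i|v_i-v_{i+1}|^2$. The first claim follows since $\sin(\pi/j)\ge\sin(\pi/r)$. For rotations, apply it to $\cos\theta\,O_\theta$, whose distance to the identity in operator norm is $|\sin\theta|$. ∎

The next Lemma reduces an ambiguity between classes to an ambiguity between a few points.

**Lemma 5 (Short orbits).** *Suppose that each class is tame, with $\chi(A_h)\neq0$ and $b(A_h)\le b$. Let $T,T'$ be shifts such that $T(A)=T'(A)$, but $T(A_h)\ne T'(A_h)$ for some $h$. Then some non-constant chain of length at most $kb$ satisfies $T'x_i=Tx_{i+1}$ for all $i$. In particular, $T$ and $T'$ are not both strictly $kb$-monotone.*

**Proof.** The map $U=T^{-1}T'$ is a homeomorphism of $A$, so it permutes the connected components $A_1,\dots,A_k$. The class $A_h$ lies on a cycle of some length $2\le j\le k$. Theorem 3, applied to $U^j$ on $A_h$, gives $x\in A_h$ and $p\le b$ with $U^{jp}x=x$. The points $x_i=U^ix$ form the required chain. Moreover,
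$$\sum_i\langle T'x_i,\,x_i-x_{i+1}\rangle+\sum_i\langle Tx_{i+1},\,x_{i+1}-x_i\rangle=0,$$
whereas strict monotonicity would make both sums positive. ∎

The last step is related to the polarity between $r$-monotone fields and measure-preserving maps of period $r$ (Galichon and Ghoussoub, 2014). Here $U$ need not be periodic or preserve the source distribution, because topology supplies the one periodic orbit that we need.

**Theorem 6 (The order is the number of classes).**

*(a) The family of all continuous, strictly $k$-monotone maps is identifiable on every collection of at most $k$ tame contractible classes.*

*(b) Let $\mathcal F$ be a family of shifts that contains the Brenier maps and is identifiable on every such collection. Then every member of $\mathcal F$ is $k$-monotone.*

*(c) For $d\ge2$, the family $\{O_{\pi/k},O_{-\pi/k}\}$ is not identifiable on a suitable collection of $k$ equal balls.*

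**Proof.** Part (a) is Lemma 5 with $b=1$. For (c), center small equal balls at the $k$-th roots of unity in the plane of rotation. Then $O_{\pi/k}(A_h)=O_{-\pi/k}(A_{h+1})$ for every $h$.

For (b), suppose that $T\in\mathcal F$ violates (1), and let $j\le k$ be the shortest length of a violating chain. For a permutation $\tau$ of $\{1,\dots,j\}$, put
$$J_\tau(x)=\sum_i\langle x_i,Tx_{\tau(i)}\rangle .$$
Let $\Omega$ be the set of $j$-tuples of distinct points with $\max_\tau J_\tau>J_{\rm id}$. By continuity, $\Omega$ is open and nonempty. By minimality of $j$, every maximizer at a point of $\Omega$ is a single $j$-cycle.

We claim that the maximizer is unique at some $x\in\Omega$. Choose $x$ with the fewest maximizers. By continuity, all nearby tuples have exactly the same maximizers. Suppose that $\tau\ne\tau'$ are two of them. Then $j\ge3$, so $T$ is $2$-monotone, and
$$J_\tau+J_{\tau^{-1}}-2J_{\rm id}=-\sum_i\langle x_i-x_{\tau(i)},\,Tx_i-Tx_{\tau(i)}\rangle\le0 .$$
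This rules out $\tau'=\tau^{-1}$. Hence some pair $\{i,l\}$ with $l=\tau(i)$ is not an edge of the undirected cycle of $\tau'$. The only term of $J_\tau-J_{\tau'}$ that involves both $x_i$ and $x_l$ is then $\langle x_i,Tx_l\rangle$. Since $J_\tau-J_{\tau'}$ vanishes near $x$, a mixed difference gives
$$\langle x_i-x_i',\,Tx_l-Tx_l'\rangle=0$$
for all $x_i'$ near $x_i$ and $x_l'$ near $x_l$. Thus $T$ is constant near $x_l$, which contradicts injectivity and proves the claim.

Let $\tau$ be the unique maximizer at $x$. We construct a Brenier map that sends each $x_i$ to $Tx_{\tau(i)}$, by a standard interpolation (cf. del Barrio et al., 2018). Put $z_i=Tx_{\tau(i)}-\alpha x_i$. For small $\alpha>0$, uniqueness of $\tau$ implies that every simple cycle has positive length in the complete directed graph with arc lengths $\langle z_i-z_l,x_i\rangle$ from $i$ to $l$. This remains true after all arcs are slightly shortened. Shortest-path distances then give numbers $c_i$ such that
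$$\langle z_i,x_i\rangle+c_i>\langle z_l,x_i\rangle+c_l\qquad(l\ne i).$$
The convex function $\max_l(\langle z_l,\cdot\rangle+c_l)$ is therefore affine with gradient $z_i$ near $x_i$. Mollify it at a small scale and add $\frac\alpha2|\cdot|^2$. The gradient $T'$ of the result is a Brenier map with $T'x_i=Tx_{\tau(i)}$. So $\mathcal F$ is not identifiable on the classes $\{x_1\},\dots,\{x_j\}$. ∎

**Remark 7.** By Lemma 4, the critical angle for $k$ contractible classes is $\pi/k$, in every dimension $d\ge2$. The critical Lipschitz constant for a perturbation of the identity is $\sin(\pi/k)$, because a common positive multiple of the two maps in (c) satisfies any larger bound. The noiseless two-moons benchmark is an extremal case for $k=2$. Its two arcs are exchanged by a half-turn, so rotations by $\pm90^\circ$ cannot be distinguished, while the family of all smaller rotations is identifiable.

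One might expect connectedness of the classes to be enough, since it already determines the clusters. The following Theorem shows that it is not, and identifies the obstruction.

**Theorem 8 (Euler characteristic dichotomy).** *Let $K$ be a compact, connected, smooth manifold without boundary.*

*(a) If $\chi(K)\ne0$, the continuous, strictly $kb(K)$-monotone maps are identifiable on every collection of $k$ classes homeomorphic to $K$, in every dimension.*

*(b) If $\chi(K)=0$, there is a dimension $d=d(K)$ with the following property. For every $\eta\in(0,1)$, there are disjoint smooth copies $A_1,\dots,A_k$ of $K$ in $\mathbb R^d$ and a shift $T$ such that $T-\mathrm{Id}$ is $\eta$-Lipschitz and $T(A_h)=A_{h+1}$ for all $h$ modulo $k$. Consequently, no finite order of strict monotonicity guarantees identifiability.*

**Proof.** Part (a) is Lemma 5. For (b), embed $K$ in some $\mathbb R^{d_0}$. By Hopf's theorem, $\chi(K)=0$ implies that $K$ carries a smooth, nowhere vanishing vector field $V$. Let $f_t$ be its flow. Cover $K$ by open sets $U_1,\dots,U_N$ that carry smooth functions $u_j$ with $du_j(V)=1$. Choose smooth functions $\psi_j$, compactly supported in $U_j$, such that $\psi=(\psi_1,\dots,\psi_N)$ has norm $1$. There is a constant $C$ such that, for $0<t\le1$,
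$$\mathrm{Lip}(f_t-\mathrm{Id})\le Ct,\qquad|\psi\circ f_t-\psi|\le Ct .$$

Take $t$ so small that, for each $j$, any orbit segment of duration $t$ with an endpoint in the support of $\psi_j$ stays in $U_j$. Along such a segment, $u_j$ increases by $t$. With $\omega=e^{2\pi\mathrm i/k}$, define smooth maps from $K$ to $\mathbb C^N$ by
$$\Psi_j(a)=\psi_j(a)\,e^{-2\pi\mathrm i\,u_j(a)/(kt)},\qquad \Theta(a)=\omega\Psi(f_ta)-\Psi(a).$$
Then $|\Psi|=1$ and $|\Theta|=|\psi\circ f_t-\psi|\le Ct$.

Choose $\kappa>0$ with $\kappa\,\mathrm{Lip}(\Psi)\le1$ and $\kappa\,\mathrm{Lip}(\Theta)\le t$. The embeddings
$$\iota_h(a)=\big(a,\ \kappa\omega^h\Psi(a)\big)\in\mathbb R^{d_0+2N}$$
have disjoint images $A_h$. Define $T\iota_h(a)=\iota_{h+1}(f_ta)$. The displacement $v=T-\mathrm{Id}$ equals $(f_ta-a,\ \kappa\omega^h\Theta(a))$ at $\iota_h(a)$.

Let $\Delta=|\iota_h(a)-\iota_l(a')|$. Then $|a-a'|\le\Delta$, and
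$$\kappa|\omega^h-\omega^l|\le\Delta+\kappa|\Psi(a)-\Psi(a')|\le2\Delta.$$
It follows that
$$|v(\iota_ha)-v(\iota_la')|\le Ct\Delta+\kappa|\omega^h-\omega^l|\,|\Theta(a)|+\kappa|\Theta(a)-\Theta(a')|\le(3C+1)t\,\Delta .$$
Take $t\le\eta/(3C+1)$. Kirszbraun's theorem extends $v$ to the whole space with the same Lipschitz constant. Finally, given $r$, Lemma 4 shows that both $\mathrm{Id}$ and $T$ are strictly $r$-monotone once $\eta<\sin(\pi/r)$. ∎

**Remark 9.** For circles, the failure already occurs with rigid motions of $\mathbb R^3=\mathbb C\times\mathbb R$. Let $A_h$ be the curve $t\mapsto((2+\cos\vartheta)e^{\mathrm it},\sin\vartheta)$, where $\vartheta=Nt+2\pi h/k$. Rotation by $2\pi/(kN)$ permutes these curves cyclically, and $N$ can be arbitrarily large.

## 4. Generalization bounds without the ability term

We now turn Theorem 6(a) into finite-sample guarantees. In this section, $T$ is $1$-strongly $k$-monotone and $L$-Lipschitz. The $\alpha$-strongly monotone case follows by dividing the target data by $\alpha$. Chains of length two give
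$$|x-x'|\le|Tx-Tx'|\le L|x-x'|. \tag{3}$$
Both bounds below use the following Lemma.

**Lemma 10 (Stability).** *Let $x_1,\dots,x_j$ be a chain with $2\le j\le k$ and $|x_i-x_{i+1}|\ge\gamma>0$. If $|a_i-x_i|\le\gamma/(8L)$ and $|y_i-Tx_i|\le\gamma/8$, then*
$$\sum_i\langle y_i,\,a_i-a_{i+1}\rangle>\frac{j\gamma^2}5 .$$
*The same holds with $a_{i-1}$ in place of $a_{i+1}$.*

**Proof.** Put $\ell_i=|x_i-x_{i+1}|$. Then
$$
\begin{aligned}
\sum_i\langle y_i,a_i-a_{i+1}\rangle
&=\sum_i\Big[\langle Tx_i,x_i-x_{i+1}\rangle+\langle Tx_{i+1}-Tx_i,a_{i+1}-x_{i+1}\rangle+\langle y_i-Tx_i,a_i-a_{i+1}\rangle\Big]\\
&\ge\sum_i\Big[\frac{\ell_i^2}2-\frac{\gamma\ell_i}8-\frac\gamma8\Big(\ell_i+\frac\gamma4\Big)\Big]\\
&\ge\frac7{32}\,j\gamma^2 .
\end{aligned}
$$
The first line is summation by parts. The second uses strong monotonicity and (3). The third uses $\ell_i\ge\gamma$. Reversing the chain gives the last claim. ∎

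### 4.1 Local transport plans

A direct use of Theorem 6 would search through exponentially many maps from the source sample to the target sample. We replace this search by a linear program that transports a few points at a time.

Fix a resolution $\varepsilon>0$. Let $X$ be a finite set of source points divided into $k$ classes, and let $Y$ be a finite set of target points divided into $k$ clusters.

**Definition 11 (Local transport plan).** For $I\subseteq X$, a map $f:I\to Y$ is *admissible* if:

- **(C1)** $f(a)$ and $f(a')$ lie in the same cluster if and only if $a$ and $a'$ lie in the same class;
- **(C2)** $|f(a)-f(a')|\le9L\varepsilon$ whenever $a,a'$ lie in the same class and $|a-a'|\le5\varepsilon$;
- **(C3)** $\sum_i\langle f(a_i),a_i-a_{i+1}\rangle\ge0$ for every chain in $I$ whose points lie in distinct classes.

A *local plan of order $D$* consists of a probability distribution $w_I$ on the admissible maps $I\to Y$, for each $I$ with $|I|\le D$. These must be *consistent*: if $I'\subseteq I$ and $f\sim w_I$, then $f|_{I'}\sim w_{I'}$.

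Finding a local plan is a linear feasibility problem of size $(|X||Y|)^{O(D)}$. It is a relaxation in the sense of Sherali and Adams (1990). A local plan need not come from any distribution on maps $X\to Y$, so a fixed point theorem cannot be applied to it directly. The next Lemma shows that consistency alone is enough. It is inspired by the low-degree algebraic proofs of parity principles in proof complexity (see Beame et al., 1998).

**Lemma 12 (Brouwer's theorem for local distributions).** *Let $Q\subset\mathbb R^M$, $M\ge2$, be a triangulated cube. For each simplex $\Delta$, let $\nu_\Delta$ be a finitely supported distribution on affine maps from $\Delta$ to the interior of $Q$. Assume that restriction to a face $\Delta'$ sends $\nu_\Delta$ to $\nu_{\Delta'}$. Then, for some $\Delta$, some map in the support of $\nu_\Delta$ has a fixed point.*

**Proof.** Suppose not. Order the vertices, let $c$ be the center of $Q$, and write $G_t=(1-t)G+tc$. For $\Delta=[v_0,\dots,v_p]$, define a real linear combination of affine singular simplices by
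$$\Phi_t(\Delta)=\sum_G\nu_\Delta(G)\,\big[v_0-G_t(v_0),\dots,v_p-G_t(v_p)\big].$$
Consistency gives $\partial\Phi_t=\Phi_t\partial$. Since there is no fixed point, all simplices that occur in $\Phi_0$ avoid the origin. Let $z$ be the oriented fundamental chain of $Q$. Then $\Phi_0(\partial z)=\partial\Phi_0(z)$ is zero in $H_{M-1}(\mathbb R^M\setminus\{0\};\mathbb R)$.

For a simplex $\Delta\subset\partial Q$, the homotopy $(u,t)\mapsto u-G_t(u)$ avoids the origin, because $G_t(u)$ lies in the interior of $Q$. Apply this homotopy to the standard prism subdivision of $\Delta\times[0,1]$, and average over $\nu_\Delta$. This defines a singular chain $P(\Delta)$ in $\mathbb R^M\setminus\{0\}$. By consistency, the prism identity $\partial P+P\partial=\Phi_1-\Phi_0$ survives the averaging. So $\Phi_1(\partial z)$ is also zero in homology. But it is the boundary of a cube centered at the origin, which generates this nonzero group. ∎

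We assume from now on, until Section 4.3, the following geometry.

**(G)** The sets $A_h$ are compact and contractible, with reach at least $\gamma$, mutual distances at least $\gamma$, and covering dimension at most $s$.

For manifolds, $s$ is the usual intrinsic dimension, and $s=d$ is always allowed. We set
$$\varepsilon=\frac{\gamma}{200L^2},\qquad D=k(s+2).$$

**Lemma 13 (Every local plan is correct).** *Assume (G). Suppose that the classes $X_h$ and the clusters $Y_h$ are within Hausdorff distance $\varepsilon$ of $A_h$ and $T(A_h)$, respectively. Then a local plan of order $D$ exists. In every such plan, $w_{\{a\}}$ sends $a$ into $Y_h$ with probability one, for all $h$ and all $a\in X_h$.*

**Proof.** *Existence.* For $a\in X_h$, choose $x_a\in A_h$ within $\varepsilon$ of $a$, and $f(a)\in Y_h$ within $\varepsilon$ of $Tx_a$. Condition (C1) is clear. Condition (C2) holds because $7L\varepsilon+2\varepsilon\le9L\varepsilon$, and (C3) follows from Lemma 10. The Dirac masses at the restrictions of $f$ form a local plan.

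*Conditioning on a wrong matching.* Suppose that a plan sends some $a\in X_h$ outside $Y_h$ with positive probability. Complete $a$ to a set $I_0$ with one point in each class. Choose $f_0$ with $w_{I_0}(f_0)>0$ and $f_0(a)\notin Y_h$. By (C1), $f_0$ determines a permutation $\tau\ne\mathrm{id}$.

For $|I|\le k(s+1)$, let $w'_I$ be the law of $f|_I$ under $w_{I\cup I_0}$, conditioned on $f|_{I_0}=f_0$. These laws are consistent. They are supported on admissible maps that send $I\cap X_l$ into $Y_{\tau(l)}$ for each $l$. Renumber the classes so that $(1\,2\,\cdots\,j)$ is a cycle of $\tau$, with $j\ge2$.

*Auxiliary maps.* We use three maps, none of which is needed by the algorithm.

1. There is a continuous map $p_i:\mathbb R^d\to A_i$ that equals the nearest-point projection within distance $\gamma/2$ of $A_i$. To obtain it, compose the projection with a contraction of $A_i$, run to completion as the distance grows from $\gamma/2$ to $3\gamma/4$, and extend by a constant.

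2. By the definition of covering dimension, $A_i$ has a finite closed cover by sets of diameter at most $\varepsilon$, with no point in more than $s+1$ of them. By compactness, there is $\eta\in(0,\varepsilon]$, common to all $i$, such that each set of diameter at most $\eta$ meets at most $s+1$ members. Attach to each member a point of $X_i$ within distance $\varepsilon$ of it. Let $\xi_i(x)$ be the point attached to the first member containing $x$. Then $|\xi_i(x)-x|\le2\varepsilon$, and $\xi_i$ takes at most $s+1$ values on any set of diameter at most $\eta$.

3. For $y\in Y_i$, choose $\zeta(y)\in A_i$ with $|T\zeta(y)-y|\le\varepsilon$. By (3), $|\zeta(y)-\zeta(y')|\le|y-y'|+2\varepsilon$.

*An approximate periodic orbit.* Let $Q\subset(\mathbb R^d)^j$ be a cube whose interior contains $A_1\times\dots\times A_j$. Triangulate it so finely that each map $u\mapsto p_i(u_i)$ sends every simplex to a set of diameter at most $\eta$. For a vertex $v$, put $a_i(v)=\xi_i(p_i(v_i))$.

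For a simplex $\Delta$, let $I(\Delta)$ be the set of all points $a_i(v)$, where $v$ is a vertex of $\Delta$. It has at most $j(s+1)$ elements. Draw $f\sim w'_{I(\Delta)}$, and define an affine map $G$ on $\Delta$ by its values at the vertices:
$$G(v)_{i+1}=\zeta\big(f(a_i(v))\big)\in A_{i+1}.$$
The laws of these maps satisfy the hypotheses of Lemma 12. We obtain a simplex $\Delta$, an admissible $f$, and a point $u\in\Delta$ with $G(u)=u$.

Fix a vertex $v$ of $\Delta$, and write $a_i=a_i(v)$ and $x_i=G(v)_i$. For any other vertex $v'$ of $\Delta$, we have $|a_i(v')-a_i|\le5\varepsilon$ for all $i$. Condition (C2) therefore gives $|G(v')_i-x_i|\le11L\varepsilon$ for all $i$. Since $u=G(u)$ is a convex combination of the values of $G$ at the vertices,
$$|u_i-x_i|\le11L\varepsilon\le\gamma/2.$$
Hence $p_i(u_i)$ is the point of $A_i$ nearest to $u_i$, and
$$
\begin{aligned}
|a_i-x_i|&\le|a_i-p_i(v_i)|+|p_i(v_i)-p_i(u_i)|+|p_i(u_i)-u_i|+|u_i-x_i|\\
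&\le3\varepsilon+22L\varepsilon\le\frac\gamma{8L}.
\end{aligned}
$$
Moreover, $y_{i+1}=f(a_i)$ lies within $\varepsilon$ of $Tx_{i+1}$. The reversed form of Lemma 10 gives
$$\sum_i\langle f(a_i),\,a_{i+1}-a_i\rangle>0,$$
which contradicts (C3). ∎

### 4.2 A bound for unsupervised domain adaptation

We now allow noise and outliers in both domains. Call a source pair $(x,h)$ *regular* if $x$ lies within $\varepsilon/2$ of $A_h$. Call a target pair $(y,h)$ regular if $y$ lies within $\varepsilon/2$ of $T(A_h)$. Let $\beta_{\mathcal S}$ and $\beta_{\mathcal T}$ be the probabilities of the irregular pairs. Thus $\beta_{\mathcal T}$ measures the quality of the target clusters.

**(M)** There is $q>0$ such that $\beta_{\mathcal S},\beta_{\mathcal T}\le q/4$ and, for all $h$ and $x\in A_h$,
$$\mathcal S\big(B(x,\varepsilon/4)\times\{h\}\big)\ge q,\qquad\mathcal T\big(B(Tx,\varepsilon/4)\times\{h\}\big)\ge q .$$

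Given $k,s,L,\gamma$ and $q$, the learner proceeds as follows.

1. Keep a source point if at least $qn/2$ source points with its label lie within $\varepsilon/2$ of it. Keep a target point if at least $qm/2$ target points lie within $\varepsilon/2$ of it. Both counts include the point itself.
2. Join the remaining target points at distance at most $2\varepsilon$, and take the connected components as clusters.
3. Find any local plan of order $D$, and give each cluster the label of the source points sent to it.
4. Return the nearest-neighbor classifier $\hat g$ of these labeled target points.

If a step fails, the output is arbitrary.

**Theorem 14.** *Assume (G) and (M), and let $\delta\in(0,1)$. If $n,m\ge\frac{12}q\log\frac4{q\delta}$, then with probability at least $1-\delta$,*
$$\epsilon_{\mathcal T}(\hat g)\le\beta_{\mathcal T}.$$
*In particular, the target risk is zero in the exact model. The learner uses $d\,(nm)^{O(k(s+1))}$ arithmetic operations.*

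**Proof.** In each $T(A_h)$, choose a maximal set of centers at mutual distances greater than $\varepsilon/2$. The balls of radius $\varepsilon/4$ around them, taken with the label $h$, are disjoint. By (M), there are at most $1/q$ such balls in total.

By Chernoff's inequalities, each labeled ball receives fewer than $qm/2$ points with probability at most $e^{-qm/8}$. The irregular points number at least $qm/2$ with probability at most $e^{-qm/12}$. So, with probability at least $1-\frac2qe^{-qm/12}\ge1-\delta/2$, none of these events occurs.

All sample points in the balls are then kept, so every point of $T(A_h)$ is within $3\varepsilon/4$ of a kept point. Conversely, every kept point has a regular point within $\varepsilon/2$, so it lies within $\varepsilon$ of some $T(A_h)$. The kept points therefore split into sets $Y_h$ within Hausdorff distance $\varepsilon$ of $T(A_h)$. The same argument applies to the source.

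Each $Y_h$ is connected in the graph of step 2. Otherwise, the closed $\varepsilon$-neighborhoods of two of its parts would disconnect $T(A_h)$. By (3), distinct sets $Y_h$ are at distance at least $\gamma-2\varepsilon>2\varepsilon$. Hence the clusters are exactly the $Y_h$, and Lemma 13 shows that step 3 labels them correctly.

For a regular pair $(y,h)$, the point $y$ is within $3\varepsilon/2$ of $Y_h$ and at least $\gamma-3\varepsilon/2$ away from every other cluster. Thus $\hat g(y)=h$. Finally, the linear program has size $(nm)^{O(D)}$ and coefficients in $\{0,\pm1\}$, and it can be written down in $d\,(nm)^{O(D)}$ operations. ∎

**Remark 15.** On $s$-dimensional manifolds with densities bounded below, $q$ is of order $\varepsilon^s$, and the ambient dimension does not enter the sample size. In terms of $q$ and $\delta$, the target sample size is optimal up to the term $\log(1/q)$. To see this, take the classes $\{0\}$ and $\{1\}$, with the shifts $x\mapsto x$ and $x\mapsto x-1$. In both cases, give the target cluster at $0$ the mass $1-q$, where $q\le1/2$. Its label differs between the two cases, and with probability $(1-q)^m$ the other cluster is never seen.

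### 4.3 A bound for hierarchical optimal transport

It remains to ask whether the much cheaper rule (2) attains the threshold. It does when the source classes share a common shape, although the target clusters may then have very different shapes. No topological assumption is needed.

**Theorem 16.** *Let $Z$ be a centered random vector with $|Z|\le R$. Let $\rho_h$ be the law of $c_h+Z$, where $|c_h-c_l|\ge\gamma$ for $h\ne l$ and $0<\gamma\le R$, and let $\varrho_h=T_\#\rho_h$. Let $\hat\rho_h$ and $\hat\varrho_h$ be the empirical measures of independent samples, of size $n$ for each class and at least $n$ for each cluster. If $\delta\in(0,1)$ and*
$$n\ge1280\,L^2(R/\gamma)^4\log(3k^2/\delta),$$
*then with probability at least $1-\delta$, the correct matching is the unique minimizer of $\sum_h\mathcal W_2^2(\hat\rho_h,\hat\varrho_{\sigma(h)})$.*

**Proof.** Let $\hat x_h$ and $\hat y_l$ be the empirical means. Expanding the squared cost gives
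$$\mathcal W_2^2(\hat\rho_h,\hat\varrho_l)=\int|x|^2d\hat\rho_h+\int|y|^2d\hat\varrho_l-2\langle\hat x_h,\hat y_l\rangle-2M_{hl},$$
where $M_{hl}$ is the maximum of $\int\langle x-c_h,\,y-\hat y_l\rangle\,d\pi$ over the couplings $\pi$ of $\hat\rho_h$ and $\hat\varrho_l$.

Conditionally on the target sample, the law of $M_{hl}$ does not depend on $h$. Let $\bar M_l$ be its mean. Changing one source point changes $M_{hl}$ by at most $4LR^2/n$. By McDiarmid's inequality,
$$\mathbb P\big(|M_{hl}-\bar M_l|>\gamma^2/10\big)\le2\exp\Big(-\frac{n\gamma^4}{800L^2R^4}\Big)\le\frac{2\delta}{3k^2}.$$

The averaged map $\bar T(x)=\mathbb E\,T(x+Z)$ is $1$-strongly $k$-monotone and $L$-Lipschitz, and $\varrho_h$ has mean $\bar Tc_h$. Put $\Lambda=\log(3k^2/\delta)\ge2$. By a second-moment bound and McDiarmid's inequality, an average of at least $n$ independent centered vectors of norm at most $B$ has norm at most
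$$B\big(1+\sqrt{2\Lambda}\big)/\sqrt n\le B\sqrt{5\Lambda/n},$$
except with probability $e^{-\Lambda}$. Taking $B=R$ and $B=2LR$ gives
$$|\hat x_h-c_h|\le\frac\gamma{8L},\qquad|\hat y_h-\bar Tc_h|\le\frac\gamma8 .$$
Since $2k^2+2k\le3k^2$, all these bounds hold together with probability at least $1-\delta$.

Consider a nontrivial cycle of a wrong matching, which assigns class $h_{i+1}$ to cluster $h_i$ for $i=1,\dots,j$. The second moments cancel, so its excess cost over the correct matching is
$$2\sum_i\langle\hat y_{h_i},\,\hat x_{h_i}-\hat x_{h_{i+1}}\rangle+2\sum_i\big(M_{h_ih_i}-M_{h_{i+1}h_i}\big).$$
The first term exceeds $2j\gamma^2/5$, by Lemma 10 applied to $\bar T$. The second is at least $-2j\gamma^2/5$. Every nontrivial cycle therefore increases the cost. ∎

The individual Wasserstein distances in this Theorem may be badly biased in high dimension, but their biases cancel in the assignment. The example of Theorem 6(c), with uniform distributions on the balls, consists of translates. So no method tolerates a larger range of rotations in this setting.

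Without a common shape, the rule (2) can fail far below the threshold.

**Proposition 17.** *For every $N\ge3$, there are two classes in $\mathbb R^3$ with disjoint convex supports such that, when the target is their image under $O_{\pi/N}$, the rule (2) selects the wrong matching for every $p\ge1$.*

**Proof.** Let $P$ be uniform on a filled regular $N$-gon centered at the origin of the plane, and let $P'$ be its rotation by $\pi/N$. Take $0<\kappa<\mathcal W_1(P,P')$, and put $\rho_1=P\otimes\delta_0$ and $\rho_2=P'\otimes\delta_\kappa$. Their images are $\varrho_1=P'\otimes\delta_0$ and $\varrho_2=P\otimes\delta_\kappa$. Each wrong pair is at distance $\kappa$, and each correct pair is at distance $\mathcal W_p(P,P')>\kappa$. ∎

Theorem 14 applies to this example after rescaling the target. It therefore recovers the labels in cases where the correct matching is not the cheapest for any Wasserstein cost.

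## 5. Conclusion

Organizing the domains into $k$ contractible structures lowers the order of cyclic monotonicity needed for adaptation from infinity to exactly $k$. In this range, a linear program recovers the labels, and the ability term is replaced by the mass of the target points that lie outside their own cluster. The gain comes from fixed points, and it disappears for closed manifolds of zero Euler characteristic.

Several questions remain open:

- Our learner is polynomial in the sample sizes and the ambient dimension, but its exponent grows with $k$ and $s$. Can the threshold be reached in time polynomial in $k$?
- The bound requires separated classes, a target that covers their images, and little contamination. How does the best achievable risk grow when classes overlap?
- When the shift has order $r<k$, how many target labels, or how many additional source domains, are needed to restore identifiability?
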